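# The Sample Complexity of Federated Matrix Factorization with Per-Rating Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix factorization (MF) is often trained on a rating matrix whose cells belong to parties that do not trust one another. Private algorithms exist for vertical, horizontal and local splits of the matrix, but it has not been known how much accuracy a given split must cost. This paper determines that cost, up to logarithmic factors, for *every* assignment of cells to parties under per-rating differential privacy. For a row or column $a$ of an $n\times m$ matrix, let $h_a$ count its cells, with at most $p$ counted per party. To come within mean squared error about $1/p$ of the best model with bounded embeddings,

$$(n+m)p^2+\frac p\epsilon\sum_a\sqrt{h_a}$$

ratings are necessary and sufficient. The upper bound is attained in polynomial time, with no assumption on rank, incoherence or the sampling distribution. The lower bound allows any amount of interaction and computation. We also show that interaction can save a polynomial factor, and that vertical cooperation has no worst-case value under per-user privacy.

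## 1 INTRODUCTION

In federated learning (FL), several parties train one model while each keeps its own records. The records may be divided by features (*vertical FL*, VFL), by groups of users (*horizontal FL*, HFL), or into single users (*local FL*, LFL).

Li, Ding, Zhang, Li and Zhou [1] studied MF in these three settings. They bound the norms of user and item embeddings, which they call *embedding clipping*, and add noise to obtain differential privacy (DP). Their convergence theorem concerns stationary points of the non-private algorithm, and the accuracy of the private algorithms is evaluated by experiment. This paper answers the underlying question: given how the matrix is split, how many ratings does private MF need?

### 1.1 Coordination and Trust Models

There are $n$ users, $m$ items, $s$ parties and a coordination server. A public *ownership map* assigns each cell to one party. Only that party knows whether the cell is rated and with what value. Each party regards everyone else as a possible adversary, so the entire transcript must be private.

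**Vertical FL (VFL).** Each party owns a set of columns.

**Horizontal FL (HFL).** Each party owns a set of rows.

**Local FL (LFL).** Each party owns one row. We treat this setting both with and without secure aggregation.

All other ownership maps are covered too, including those in which parties overlap partly in both users and items.

### 1.2 Our Contributions

- We give one polynomial-time protocol, `Boost-FMF`, with a global accuracy guarantee for every ownership map (Theorem 1).
- We prove a matching lower bound for every ownership map (Theorem 2).
- We develop a power iteration that works with clipped embeddings, and a way to reuse one noisy release across its adaptive queries. The reuse is what makes the protocol optimal when parties are small.
- We derive the VFL, HFL and LFL rates in Sections 4–6. There we also determine the value of vertical cooperation under per-user privacy (Theorem 3) and show that synchronization is necessary (Theorem 4).

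| Setting | Ratings needed in addition to $(n+m)p^2$ |
|---|---|
| Curator or secure aggregation | $(n+m)p^{3/2}/\epsilon$ |
| VFL, $s$ equal parties | $\big(np\sqrt{\min\{sp,m\}}+mp^{3/2}\big)/\epsilon$ |
| HFL, $s$ equal parties | $\big(np^{3/2}+mp\sqrt{\min\{sp,n\}}\big)/\epsilon$ |
| LFL without secure aggregation | $\big(np^{3/2}+mp\sqrt n\big)/\epsilon$ |

**Table 1: Sample complexity for excess error $1/p$, up to logarithmic factors.**

### 1.3 Related Work

Private recommendation goes back to McSherry and Mironov [20]. Accuracy guarantees for private matrix completion include [9, 16], which use a trusted curator and protect users through joint DP. Without privacy, models with bounded embeddings form the max-norm ball, and the term $(n+m)p^2$ is known [7, 21].

Two features of our formula have precedents in convex problems. The power $p^{3/2}$ occurs for private linear regression with a curator [2]. The factor $\sqrt s$ occurs for multiparty summation [4, 8] and convex cross-silo learning [19]. Those results do not cover learning both factors or splitting individual rows and columns.

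The closest algorithms come from private cut release. Gupta, Roth and Ullman [13] reduce that problem to finding a correlated rank-one matrix. Later work [11, 12, 18] obtains near-optimal error, using a curator who holds the graph. These methods suggest two federated baselines. Running [11] at each HFL party gives a privacy term of order $(n+sm)p^2/\epsilon$. Perturbing every cell, as in [13], gives $(n\sqrt m+m\sqrt n)p/\epsilon$. We improve on both by polynomial factors. For constant $p$ and $\epsilon$, with $m=n$ and $s=\sqrt n$, both baselines give $n^{3/2}$, whereas the optimum is $n^{5/4}$.

Our iteration is related to the noisy power method [14], whose private guarantee depends on coherence. We borrow the normalization of AdaGrad [10], the Frank–Wolfe method [15], Gaussian conditioning [5], and the Hellinger method from communication complexity [3, 17].

## 2 BACKGROUND

### 2.1 Matrix Factorization

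A rating is a triple $(i,j,x)\in[n]\times[m]\times[0,1]$. The class of clipped models, in any dimension, is

$$\mathcal M=\{M: M_{ij}=\langle u_i,v_j\rangle,\ \|u_i\|\le1,\ \|v_j\|\le1\}.$$

This class is convex, and it contains the nonnegative clipped models of [1]. We write $\mathrm{val}(G)=\max_{M\in\mathcal M}\langle G,M\rangle$. For matrices, $\|\cdot\|$ is the operator norm, $\circ$ is the entrywise product, and $W_a$ is row $a$ of $W$.

The dataset $\Omega$ consists of a $\mathrm{Poisson}(K)$ number of independent ratings from an arbitrary distribution $\mu$. The number $K$ is public. A cell may be sampled more than once, and our lower bounds use this. The test loss and the *excess error* of a predictor are

$$\mathcal L(M)=\mathbb E_{(i,j,x)\sim\mu}(M_{ij}-x)^2,\qquad \mathbb E\,\mathcal L(\hat M)-\min_{M\in\mathcal M}\mathcal L(M).$$

Let $C_{ij}$ be the number of ratings in a cell and $B_{ij}$ their sum.

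### 2.2 Differential Privacy

In a protocol, the parties and the server exchange messages for finitely many rounds, using independent coins. The transcript consists of all messages and the server's coins.

**Definition 1 (Per-rating privacy).** *A protocol is $(\epsilon,\delta)$-private if its transcript distributions $P,P'$ on any two datasets that differ by adding or removing one rating satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.*

**Composition.** We use three facts about zero-concentrated DP (zCDP) [6]. Gaussian noise of variance $\sigma^2$ on a query of $\ell_2$-sensitivity $b$ gives $b^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

## 3 FEDERATED MATRIX FACTORIZATION

### 3.1 Problem Formulation

The goal is to compute $\hat M$ from a private transcript. Put $N=n+m$. Throughout, $0<\epsilon\le1$, $0<\delta\le\epsilon/(3\sqrt N)$, and $p$ is an integer with $1\le p\le\min\{n,m\}$.

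A *line* is a row or a column, and lines are indexed by $[N]$. The cells of a line that belong to one party form a *piece*. If party $k$ owns $c_{a,k}$ cells of line $a$, define

$$h_a=\sum_{k=1}^s\min\{c_{a,k},p\},\qquad \Gamma_p=\sum_{a=1}^N\sqrt{h_a},\qquad K_p=Np^2+\frac{p\,\Gamma_p}{\epsilon}.\tag{1}$$

Note that $h_a\ge p$.

**Theorem 1 (Upper bound).** *For every ownership map, `Boost-FMF` is $(\epsilon,\delta)$-private and runs in polynomial time. If $K\ge K_p$, then for every $\mu$ its excess error is*

$$O\!\left(\frac{\ln^4(NK)\sqrt{\ln(1/\delta)}}{p}\right).$$

*It uses $O(p\ln(NK))$ rounds. Its embeddings have dimension $O(p\ln^2(NK))$ and squared norm $O(\sqrt{\ln(NK)})$.*

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every ownership map, every $K\le K_p$ and every $(\epsilon,\delta)$-private protocol, some $\mu$ forces excess error at least $c/p$. The mean ratings under this $\mu$ form a nonnegative clipped model of dimension $p+1$. If $\epsilon\ge p^{-1/2}$, the bound holds even when each party fine-tunes the predictions for its own cells on its raw data.*

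Thus the minimax excess error is $1/p$, up to logarithmic factors, whenever $K_p\le K\le K_{p+1}$.

### 3.2 Common Protocol for All Settings: `Boost-FMF`

Call a piece *small* if it has at most $p$ cells, and *large* otherwise. For crossing lines $a,b$, the index $ab$ denotes their common cell. Let $S_a$ be the set of $b$ for which $ab$ lies in a small piece of $a$. If $a$ has $k_a$ large pieces, then $h_a=|S_a|+pk_a$.

With a sufficiently large absolute constant $C_0$, set

$$q=\lceil C_0\ln(NK)\rceil,\quad \kappa=6\sqrt q,\quad \rho=\frac{\epsilon^2}{9\ln(1/\delta)},\quad \omega=\frac{4\kappa q^{3/2}}{\sqrt\rho},\quad \zeta=\frac{\omega}{2\kappa q},$$

$$\sigma_a=2q^{3/2}\omega\Big(\sqrt{h_a}+\sum_{b:\,a\in S_b}h_b^{-1/2}\Big),\qquad D_1=\mathrm{diag}(\sigma_a).\tag{2}$$

Every $\sigma_a$ is at least 1. Since $|S_b|\le h_b$,

$$\mathrm{tr}\,D_1\le4q^{3/2}\omega\,\Gamma_p.\tag{3}$$

**[Stage 1]: releasing small pieces.** For each $t=2,\dots,q$, each line $a$ and each $b\in S_a$, the owner publishes $B_{ab}+Z^t_{ab}$ and $C_{ab}+Z'^t_{ab}$. All noise variables are independent $\mathcal N(0,\zeta^2)$, including those for $ab$ and $ba$.

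**[Stage 2]: cooperative learning.** Start from $M_0=0$. For $l=0,\dots,p-1$, run `Probe` on the residual $G=B-C\circ M_l$ to obtain $H_l\in\mathcal M$, and set

$$M_{l+1}=(1-\gamma_l)M_l+\gamma_l\kappa H_l,\qquad \gamma_l=2/(l+2).$$

The output is $M_p$. Every iterate lies in $\kappa\mathcal M$.

#### 3.2.1 Finding a direction: `Probe`

Let $A=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. The server draws independent standard Gaussian *blocks* $W_1^r\in\mathbb R^{N\times q}$ for $r=2,\dots,q$. Write $D_t=\mathrm{diag}(d_{t,a})$. In round $t=2,\dots,q$, the server does the following.

1. Clip every row of $W_{t-1}^r$ to norm $\sqrt{2q}$, for each $r\ge t$.
2. Obtain noisy versions $Y_t^r$ of $AW_{t-1}^r$, for each $r\ge t$, as in Section 3.2.2.
3. Set $d_{t,a}^2=d_{t-1,a}^2+\frac2q\|(Y_t^t)_a\|^2$.
4. Set $W_t^r=D_t^{-1}Y_t^r$ for each $r>t$.

Block $t$ is retired once it has set $D_t$. Hence each block is independent of the scalings applied to it.

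At the end, form the concatenations

$$Q=\frac{[W_1^2,W_2^3,\dots,W_{q-1}^q]}{\sqrt2\,q},\qquad Y=[Y_2^2,Y_3^3,\dots,Y_q^q].$$

Let $P$ be $Y$ with its rows scaled to unit length. Return the model $H$ with embeddings $u_i=(P_i,Q_i)/\sqrt2$ and $v_j=(Q_j,P_j)/\sqrt2$.

#### 3.2.2 Answering a query

Let $M$ be the current model and $W$ the concatenation of the blocks queried in round $t$. The rows of $W$ have norm at most $\sqrt2q$. Row $a$ of the answer is the sum of three contributions.

- *Large pieces.* The owner of each large piece of $a$ sends $\sum_bG_{ab}W_b$, summed over the piece, plus fresh noise $\mathcal N(0,p\omega^2I)$.
- *Small pieces.* From Stage 1, the server computes
$$\sum_{b\in S_a}\big[B_{ab}+Z^t_{ab}-M_{ab}(C_{ab}+Z'^t_{ab})\big]W_b.$$
- *Equalizing noise.* Let $R_a$ have $2N$ rows, two for each line $b$. These rows are $W_b$ and $-M_{ab}W_b$ if $b\in S_a$, and zero otherwise. Let $\Pi_a$ be the orthogonal projection onto the span of all columns of the matrices $R_a$ from round $t$ of *earlier* probes. The server adds fresh centered Gaussian noise with covariance
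$$(\sigma_a^2-k_ap\omega^2)I-\zeta^2R_a^\top(I-\Pi_a)R_a.\tag{4}$$

The matrix (4) is positive semidefinite, because $\zeta^2\|R_a\|_F^2\le4\zeta^2\kappa^2q^2|S_a|=\omega^2|S_a|$ and $\sigma_a^2\ge\omega^2h_a$.

This construction explains (1). A large piece pays variance proportional to the number $p$ of probes. A small piece pays variance proportional to its size, since it is not released again for each probe.

### 3.3 Analysis of Privacy Guarantee

**Proposition 1.** *`Boost-FMF` is $(\epsilon,\delta)$-private.*

*Proof.* In Stage 1, one rating changes fewer than $4q$ released numbers, each by at most 1. As $\zeta^2=4q/\rho$, this stage is $\rho/2$-zCDP.

In a round of Stage 2, one rating changes one entry of $G$ by at most $2\kappa$. This affects at most two messages, so the squared sensitivity is at most $16\kappa^2q^2$. The round is therefore $\rho/(2pq)$-zCDP, and there are fewer than $pq$ rounds. The server only post-processes. The total is $\rho$-zCDP, which implies the claim. □

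## 4 PRIVATE VFL MATRIX FACTORIZATION

If party $k$ has $m_k$ items, Theorems 1 and 2 give

$$K_p=Np^2+\frac p\epsilon\Big(n\sqrt{\textstyle\sum_k\min\{m_k,p\}}+m\sqrt p\Big).$$

**The value of cooperation.** A party training alone must learn every user's embedding, which costs $snp^2$ ratings in total. Under per-rating privacy, cooperation reduces the dependence on $s$ to at most $\sqrt s$. The per-user notion of [1] permits no such gain.

**Theorem 3 (Per-user privacy).** *Consider VFL with all $m_k\ge p$, where each party predicts its own cells from the transcript and its raw data. If $K\ge(sn+m)p^2$, excess error $O(1/p)$ is achievable with no communication. If $K\le(sn+m)p^2$ and the transcript is $(1,1/10)$-DP under removal of all of one user's ratings, the worst-case excess error is $\Omega(1/p)$.*

## 5 PRIVATE HFL MATRIX FACTORIZATION

If party $k$ has $n_k$ users, then

$$K_p=Np^2+\frac p\epsilon\Big(n\sqrt p+m\sqrt{\textstyle\sum_k\min\{n_k,p\}}\Big).$$

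**The value of a trusted party.** For equal parties, the item term grows as $\sqrt s$ until each party has $p$ users, and then stops growing. At accuracy $1/p$, users therefore gain nothing in the minimax rate by pooling their data in groups of at most $p$.

## 6 TO CROSS-DEVICE LEARNING

Taking $s=n$ gives the last row of Table 1.

**With secure aggregation.** Suppose, as in [1], that the server sees only sums of reports from honest devices, and assume no dropouts. Every message of our protocol for $s=1$ is a sum over ratings plus Gaussian noise. The devices can produce it by each adding an equal share of the variance. This achieves the first row of Table 1, and Theorem 2 with $s=1$ shows optimality. Comparing the first and last rows, secure aggregation does not improve the rate once $n\ge m^2/p$.

**Without synchronization.** In a *one-shot* protocol, each device sends a single message, based only on its own ratings, its own coins and public coins.

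**Theorem 4 (Synchronization is necessary).** *There is an absolute $c>0$ such that, if $K\le cn\sqrt m/\epsilon$, every predictor computed from a one-shot $(\epsilon,\delta)$-private LFL transcript has worst-case excess error at least $1/400$.*

For $n=m^2$, one-shot protocols need order $m^{5/2}/\epsilon$ ratings. `Boost-FMF` needs $m^2/\epsilon$, up to logarithmic factors.

## 7 CONCLUSION

One quantity, $\Gamma_p$, determines the cost of splitting a rating matrix under per-rating privacy, and one efficient protocol attains that cost for every split. The protocol outputs signed embeddings whose norms exceed the comparator's by a logarithmic factor. Removing the logarithmic factors, treating pure DP, and obtaining faster rates at a fixed rank remain open.

## A PROOF OF THE UPPER BOUND

### A.1 Preliminaries

We use two standard matrix inequalities.

- *Schur's inequality.* If $T$ is positive semidefinite, then $\|X\circ T\|\le\|X\|\max_aT_{aa}$.
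- *Gaussian matrix martingales* ([22], from the master tail bound applied to symmetric dilations). Let $(g_k)$ be a finite adapted sequence, each term standard normal given the past. Let $X_k$ be predictable $d\times d'$ matrices with $\sum X_kX_k^\top\preceq vI$ and $\sum X_k^\top X_k\preceq vI$ almost surely. Then $\Pr[\|\sum g_kX_k\|\ge y]\le(d+d')e^{-y^2/(2v)}$.

Put $\eta=1/(2q)$. Theorem 1 rests on three lemmas. The first says that reused noise behaves like fresh noise plus a small linear bias.

**Lemma 1 (Noise reuse).** *Fix a probe. There is a $\sigma$-field $\mathcal F$, which determines the data and the current model, such that the answers have the form*

$$Y_t^r=(A+\Delta_t)W_{t-1}^r+\Xi_t^r.\tag{5}$$

*The matrices $\Delta_t$ are $\mathcal F$-measurable. The entries of all the $\Xi_t^r$ are independent of each other, of $\mathcal F$ and of the initial blocks, and those in row $a$ are $\mathcal N(0,\sigma_a^2)$. With probability at least $1-3Nqe^{-q/2}$,*

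$$\|D_1^{-1/2}\Delta_tD_1^{-1/2}\|\le\eta\quad\text{for all }t.\tag{6}$$

The second says that scalings which only increase cannot hide a large eigenvalue.

**Lemma 2 (Growth).** *Let $A$ be symmetric and $0\prec D_1\preceq\dots\preceq D_q$ diagonal. Suppose that $A_t=A+\Delta_t$ and that (6) holds. Put*

$$F=A_qD_{q-1}^{-1}A_{q-1}D_{q-2}^{-1}\cdots A_2D_1^{-1},\qquad \lambda=\|D_q^{-1/2}AD_q^{-1/2}\|.$$

*If $\lambda>1$, then $\|D_q^{-1/2}FD_1^{1/2}\|\ge(\lambda-1)^{q-1}$.*

**Lemma 3 (Probe).** *Condition on $\mathcal F$. Suppose that (6) holds and $\mathrm{val}(G)\le4^{q-1}$. With probability at least $1-2Nq^2e^{-q/32}$, the output of `Probe` satisfies*

$$\langle G,H\rangle\ge\mathrm{val}(G)/\kappa-\mathrm{tr}\,D_1.$$

### A.2 Proof of Theorem 1

Privacy is Proposition 1. The resource bounds follow from the construction, since a convex combination of models is represented by concatenating scaled embeddings.

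By Markov's inequality, $|\Omega|\le K^2$ with probability at least $1-1/K$. In that case every residual satisfies $\mathrm{val}(G)\le2\kappa K^2\le4^{q-1}$. There are $p\le K$ probes. For large $C_0$, Lemmas 1 and 3 therefore show that all probes succeed with probability at least $1-2/K$.

**Training loss.** Let $f(M)=\sum_{(i,j,x)\in\Omega}(M_{ij}-x)^2$, so that $\nabla f(M_l)=-2G$. Let $M^*$ minimize $\mathcal L$ over $\mathcal M$, and put $\beta=\kappa\,\mathrm{tr}\,D_1$. A successful probe gives $\langle G,\kappa H_l\rangle\ge\langle G,M^*\rangle-\beta$. Expanding the square and then using convexity,

$$\begin{aligned}f(M_{l+1})&\le f(M_l)-2\gamma_l\langle G,\kappa H_l-M_l\rangle+4\gamma_l^2\kappa^2|\Omega|\\&\le f(M_l)-\gamma_l\big(f(M_l)-f(M^*)-2\beta\big)+4\gamma_l^2\kappa^2|\Omega|.\end{aligned}$$

Induction, starting from $\gamma_0=1$, gives

$$f(M_p)-f(M^*)\le2\beta+\frac{16\kappa^2|\Omega|}{p+2}.\tag{7}$$

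**Test loss.** We follow [21]. By Grothendieck's inequality, $\mathrm{val}(X)\le2\max y^\top Xz$, where the maximum is over the $2^N$ pairs of sign vectors. So, for independent random signs $\xi_e$ and fixed $\Omega$,

$$\mathbb E\sup_{M\in\mathcal M}\Big|\sum_{e\in\Omega}\xi_eM_e\Big|=O(\sqrt{N|\Omega|}).$$

The squared loss is $4\kappa$-Lipschitz on $[-\kappa,\kappa]$. Symmetrization, contraction and $\mathbb E\big||\Omega|-K\big|\le\sqrt K$ give

$$\mathbb E\sup_{M\in\kappa\mathcal M}|f(M)-K\mathcal L(M)|=O(\kappa^2\sqrt{NK}).\tag{8}$$

On the failure event, the loss is at most $4\kappa^2$. By (3), (7) and (8), the excess error is

$$O\!\left(q\sqrt{\frac NK}+\frac qp+\frac{q^4\,\Gamma_p\sqrt{\ln(1/\delta)}}{\epsilon K}\right).$$

The assumption $K\ge K_p$ finishes the proof. □

### A.3 Proof of Lemma 1

For a round index $t$, let $z_a\in\mathbb R^{2N}$ list the variables $Z^t_{ab}$ and $Z'^t_{ab}$, with zeros for $b\notin S_a$. The Stage 1 noise in row $a$ of the answer is $z_a^\top R_a$. Given the data, Stage 2 depends on the Stage 1 noise only through these products.

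**Conditioning.** For each $(t,a)$, orthonormalize the columns of the successive matrices $R_a$, skipping dependent columns. Reveal $\langle z_a,y\rangle$ for each resulting unit vector $y$ when it is first needed. Each $y$ is determined by the data, the other coins and the values already revealed. By rotational invariance, each newly revealed value is $\mathcal N(0,\zeta^2)$ given the past. The unrevealed components remain independent centered Gaussians.

Let $\mathcal F$ be generated by the data and by all values revealed and fresh coins drawn in earlier probes. Write

$$z_a^\top R_a=z_a^\top\Pi_aR_a+z_a^\top(I-\Pi_a)R_a.$$

Let $[\bar Z,\bar Z']$ be the $N\times2N$ matrix with rows $z_a^\top\Pi_a$. Let $T$ be the Gram matrix of the $N$ embeddings of the current model, so $T_{aa}\le\kappa$. The first term above is row $a$ of $\Delta_tW$, where

$$\Delta_t=\bar Z-T\circ\bar Z'.$$

This matrix is $\mathcal F$-measurable.

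Earlier rounds of the current probe use other copies of the Stage 1 noise. Hence, given everything revealed before round $t$, the second terms are independent over $a$ and Gaussian with covariance $\zeta^2R_a^\top(I-\Pi_a)R_a$. Adding the noise of the large pieces and the noise (4) gives covariance exactly $\sigma_a^2I$. This conditional law does not depend on the past, which proves (5) and the independence claims.

**Size of the bias.** Put $\tilde D=\mathrm{diag}(D_1,D_1)$ and $\omega'=2q^{3/2}\omega$. Then

$$X:=D_1^{-1/2}[\bar Z,\bar Z']\tilde D^{-1/2}=\sum_{a,y}g_{a,y}X_{a,y},\qquad X_{a,y}=\zeta\sigma_a^{-1/2}e_ay^\top\tilde D^{-1/2},$$

where $g_{a,y}=\langle z_a,y\rangle/\zeta$. Taken in the order of revelation, this sum is a Gaussian matrix martingale.

Each line has at most $pq^2$ vectors $y$, and every $\sigma_a$ is at least $\omega'\sqrt p$. Therefore

$$\sum X_{a,y}X_{a,y}^\top\preceq\frac{\zeta^2pq^2}{\omega'^2p}I=vI,\qquad v=\frac1{16\kappa^2q^3}.$$

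For each $a$, the vectors $y$ are orthonormal and supported on the two copies of $S_a$. So $\sum_yyy^\top$ is dominated by the projection onto those coordinates. It follows that $\sum X_{a,y}^\top X_{a,y}$ is dominated by a diagonal matrix whose entry at either copy of $b$ is

$$\frac{\zeta^2}{\sigma_b}\sum_{a:\,b\in S_a}\frac1{\sigma_a}\le\frac{\zeta^2}{\omega'\sigma_b}\sum_{a:\,b\in S_a}h_a^{-1/2}\le\frac{\zeta^2}{\omega'^2}\le v.$$

The second inequality uses the second summand in (2).

Thus $\|X\|\le\sqrt{vq}=1/(4\kappa q)$, except with probability $3Ne^{-q/2}$. Schur's inequality gives $\|D_1^{-1/2}\Delta_tD_1^{-1/2}\|\le(1+\kappa)\|X\|\le\eta$. A union bound over $t$ proves (6). □

### A.4 Proof of Lemma 2

Let $z$ be a unit eigenvector of $D_q^{-1/2}AD_q^{-1/2}$ with eigenvalue $\pm\lambda$. Run the iteration backwards:

$$x_q=D_q^{-1/2}z,\qquad x_t=D_t^{-1}A_{t+1}^\top x_{t+1},\qquad \alpha_t=\|D_t^{1/2}x_t\|.$$

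Then $\alpha_q=1$ and $\alpha_1=\|D_1^{1/2}F^\top D_q^{-1/2}z\|$. Monotonicity of the scalings and (6) give

$$\alpha_{q-1}\ge\|D_q^{-1/2}A_q^\top D_q^{-1/2}z\|\ge\lambda-\eta.$$

For $1<t<q$, use $A_{t+1}=A_t^\top+\Delta_{t+1}-\Delta_t^\top$ to write

$$\alpha_t^2=x_{t+1}^\top A_{t+1}x_t=x_{t+1}^\top D_{t-1}x_{t-1}+x_{t+1}^\top(\Delta_{t+1}-\Delta_t^\top)x_t.$$

Since $D_{t-1}\preceq D_{t+1}$, Cauchy–Schwarz bounds the first term by $\alpha_{t+1}\alpha_{t-1}$. By (6), the second is at most $2\eta\alpha_{t+1}\alpha_t$. Hence

$$\frac{\alpha_{t-1}}{\alpha_t}\ge\frac{\alpha_t}{\alpha_{t+1}}-2\eta.$$

By downward induction, all the $\alpha_t$ are positive and all $q-1$ ratios are at least $\lambda-2q\eta=\lambda-1$. Their product is $\alpha_1$. □

### A.5 Proof of Lemma 3

**Clipping is inactive.** First run recursion (5) without clipping, and put $Y_1^r=D_1W_1^r$. The matrices $D_1,\dots,D_{r-1}$ depend only on the initial values and noise of blocks numbered below $r$. Given those, for each $t\le r$ the $q$ columns of $Y_t^r$ are independent $\mathcal N(0,\Sigma_t)$, where

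$$\Sigma_1=D_1^2,\qquad \Sigma_t=A_tD_{t-1}^{-1}\Sigma_{t-1}D_{t-1}^{-1}A_t^\top+D_1^2.$$

A $\chi_q^2$ variable lies in $[q/2,3q/2]$ except with probability $2e^{-q/32}$. So, with the stated probability, for all $a$ and all $t\le r$,

$$\tfrac q2(\Sigma_t)_{aa}\le\|(Y_t^r)_a\|^2\le\tfrac{3q}2(\Sigma_t)_{aa},\qquad \|(\Xi_r^r)_a\|^2\le\tfrac{3q}2\sigma_a^2.$$

On this event $d_{t,a}^2\ge(\Sigma_t)_{aa}$, so each row of each $W_t^r$ has squared norm at most $3q/2$. The clipped and unclipped runs therefore agree.

**The scalings bound $\mathrm{val}(G)$.** We claim that

$$\mathrm{val}(G)\le\tfrac32\,\mathrm{tr}\,D_q.\tag{9}$$

This is immediate if $\mathrm{tr}\,D_q\ge4^{q-1}$. Otherwise, use $\Sigma_q\succeq FD_1^2F^\top\succeq FD_1F^\top$ to obtain

$$\|D_q^{-1/2}FD_1^{1/2}\|^2\le\mathrm{tr}(D_q^{-1}\Sigma_q)\le\mathrm{tr}\,D_q<4^{q-1}.$$

Lemma 2 now gives $\lambda\le3$. If $V$ stacks the embeddings of any $M\in\mathcal M$, then $2\langle G,M\rangle=\mathrm{tr}(V^\top AV)\le\lambda\,\mathrm{tr}\,D_q$. This proves (9).

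**The output correlates with $G$.** Step 3 gives $d_{q,a}\le\sigma_a+\sqrt{2/q}\,\|Y_a\|$. Thus

$$\frac{\langle P,Y\rangle}{\sqrt2q}=\frac{\sum_a\|Y_a\|}{\sqrt2q}\ge\frac{\mathrm{tr}\,D_q-\mathrm{tr}\,D_1}{2\sqrt q}.$$

By (5), $Y/(\sqrt2q)$ equals $AQ$ plus a noise term and a bias term. Row $a$ of the noise term has norm at most $\sigma_a$, so its inner product with $P$ is at most $\mathrm{tr}\,D_1$. Let $P^t,Q^t$ be the column blocks of $P,Q$. By (6) and Cauchy–Schwarz, the bias contributes

$$\sum_t\langle P^t,\Delta_tQ^t\rangle\le\eta\|D_1^{1/2}P\|_F\|D_1^{1/2}Q\|_F\le\eta\,\mathrm{tr}\,D_1.$$

Combining these bounds with (9),

$$2\langle G,H\rangle=\langle P,AQ\rangle\ge\frac{\mathrm{val}(G)}{3\sqrt q}-2\,\mathrm{tr}\,D_1.\qquad\square$$

## B PROOFS OF THE LOWER BOUNDS

### B.1 Preliminaries

**A family of models.** Fix a coloring $g:[m]\to[p]$ and a number $0<\theta\le1/(4\sqrt p)$. For $\tau\in\{0,1\}^{n\times p}$, let $M^\tau_{ij}=\frac12+\theta\tau_{i,g(j)}$. This is a nonnegative clipped model, with embeddings

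$$v_j=\frac{e_0+e_{g(j)}}{\sqrt2},\qquad u_i=\sqrt2\Big(\tfrac12e_0+\theta\sum_{b=1}^p\tau_{ib}e_b\Big).$$

Cells are sampled from a distribution that does not depend on $\tau$, and ratings are $\mathrm{Bernoulli}(M^\tau_{ij})$. The excess error is then the mean of $(\hat M_{ij}-M_{ij}^\tau)^2$ over the sampled cell.

**Assouad's argument.** Every real $y$ satisfies $(y-\frac12)^2+(y-\frac12-\theta)^2\ge\theta^2/2$. Suppose that, for each cell in the support, flipping its bit of $\tau$ changes the law of the predictor's information by at most $1-\xi$ in total variation (TV). Averaging over uniform $\tau$ gives

$$\text{excess error}\ \ge\ \xi\theta^2/4.\tag{10}$$

It suffices that the TV bound hold on average.

**One cell.** Suppose a cell receives $\Lambda$ ratings in expectation. Its ratings are the union of three independent Poisson collections: ones with mean count $\Lambda/2$, zeros with mean count $\Lambda(\frac12-\theta)$, and copies of its bit of $\tau$ with mean count $\nu=\Lambda\theta$. The KL divergence between its raw ratings under bit 1 and bit 0 is at most $4\Lambda\theta^2$. By Pinsker's inequality,

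$$\mathrm{TV}(\text{raw ratings of the cell})\le\theta\sqrt{2\Lambda}.\tag{11}$$

**Lemma 4.** *Fix a dataset, an $(\epsilon,\delta)$-private protocol and $r\le N$ cells. For $w\in\{0,1\}^r$, add to the $l$-th cell an independent $\mathrm{Poisson}(\nu)$ number of ratings of value $w_l$. Let $P_w$ be the transcript law, and let $\bar w$ be the complement of $w$. If $\nu\epsilon\sqrt r\le c_0:=2^{-12}$, then:*

*(a) $\mathbb E_w\mathrm{TV}(P_w,P_{\bar w})\le1/4$ for uniform $w$;*

*(b) $\mathrm{TV}(P_{0\cdots0},P_{1\cdots1})\le1/4$ if the cells have distinct owners.*

### B.2 Proof of Theorem 2

Since $K\le K_p$, one of the following cases holds. In each we may transpose the matrix.

**Case 1: $K\le2Np^2$.** Assume $n\ge m$. Sample uniformly from $p$ columns with distinct colors, so that $\Lambda=K/(np)\le4p$. Take $\theta=1/(8\sqrt p)$. Each bit affects one sampled cell, and (11) is below $1/2$. Then (10) gives excess error $\Omega(1/p)$, even with access to all raw data.

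**Case 2: $K\le2p\Gamma_p/\epsilon$.** Assume that rows contribute at least half of $\Gamma_p$. Let $s_{ib}$ be the number of parties that own a cell of color $b$ in row $i$.

*Choosing the coloring.* Color the columns independently and uniformly. A piece of $c$ cells contains color $b$ with probability $1-(1-1/p)^c\ge\min\{c,p\}/(2p)$. These events are independent for the pieces of one row. Thus

$$\mathbb Es_{ib}\ge\frac{h_i}{2p}\ge\frac12,\qquad \mathbb Es_{ib}^2\le\mathbb Es_{ib}+(\mathbb Es_{ib})^2\le3(\mathbb Es_{ib})^2.$$

By Hölder's inequality, $\mathbb E\sqrt{s_{ib}}\ge(\mathbb Es_{ib})^{3/2}/(\mathbb Es_{ib}^2)^{1/2}\ge\sqrt{h_i/(6p)}$. We can therefore fix a coloring with

$$J:=\sum_{i,b}\sqrt{s_{ib}}\ge\sqrt p\,\Gamma_p/5.$$

*Choosing the distribution.* For each $(i,b)$, select one cell of color $b$ in row $i$ from each of the $s_{ib}$ parties. Give each selected cell probability $1/(J\sqrt{s_{ib}})$. These probabilities sum to 1. With $\theta=c_0/(10\sqrt p)$, the cells selected for $(i,b)$ satisfy

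$$\nu\epsilon\sqrt{s_{ib}}=\theta\epsilon K/J\le10\theta\sqrt p=c_0.$$

Condition on all ratings other than the copies of $\tau_{ib}$. Their law does not depend on this bit. By Lemma 4(b), flipping the bit changes the transcript law by at most $1/4$ in TV. Now (10) gives excess error $\Omega(1/p)$.

*Fine-tuning.* A party owns at most one of the cells selected for $(i,b)$. If $\epsilon\ge p^{-1/2}$, that cell has $\Lambda\le K/J\le10p$, so (11) is below $1/4$. For each fixed value of the party's data, Lemma 4(b) applies to the remaining cells. The party's data and the transcript together therefore change by at most $1/2$ in TV, and (10) still applies. □

### B.3 Proof of Lemma 4

Let $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance, so that $\mathrm{TV}\le d_H$.

**Changing one coordinate.** Fix $w$ and $l$. Let $P^{(k)}$ be the transcript law when exactly $k$ ratings are added to cell $l$. For every event $E$, group privacy gives

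$$e^{-k\epsilon}P^{(0)}(E)-k\delta\le P^{(k)}(E)\le e^{k\epsilon}P^{(0)}(E)+ke^{k\epsilon}\delta.$$

For $k\sim\mathrm{Poisson}(\nu)$ and $\nu\epsilon\le1/2$, we have $\mathbb Ee^{k\epsilon}\le1+4\nu\epsilon$, $\mathbb Ee^{-k\epsilon}\ge1-\nu\epsilon$ and $\mathbb Eke^{k\epsilon}\le8\nu$. Hence

$$|P_w(E)-P^{(0)}(E)|\le4\nu\epsilon P^{(0)}(E)+8\nu\delta.$$

Let $\phi,\phi_0$ be the two densities, and put $\psi=(|\phi-\phi_0|-4\nu\epsilon\phi_0)_+$. Apply the last inequality to the two parts of $\{\psi>0\}$ on which $\phi-\phi_0$ has constant sign. This gives $\int\psi\le16\nu\delta$. Since $\psi\le\phi+\phi_0$,

$$d_H^2(P_w,P^{(0)})\le\int\frac{(\phi-\phi_0)^2}{\phi+\phi_0}\le32(\nu^2\epsilon^2+\nu\delta).$$

The law $P^{(0)}$ does not depend on $w_l$. If $w^l$ is $w$ with coordinate $l$ flipped, the triangle inequality gives $d_H^2(P_w,P_{w^l})\le128(\nu^2\epsilon^2+\nu\delta)$.

**Changing all coordinates.** Any Hilbert-valued function $\Phi$ on the cube satisfies Enflo's inequality, which follows from Parseval's identity:

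$$\mathbb E\|\Phi(w)-\Phi(\bar w)\|^2=4\sum_{|I|\text{ odd}}\|\hat\Phi(I)\|^2\le4\sum_I|I|\,\|\hat\Phi(I)\|^2=\sum_l\mathbb E\|\Phi(w)-\Phi(w^l)\|^2.$$

Take $\Phi(w)=\sqrt{dP_w}$. Since $\delta\le\epsilon/\sqrt r$, we obtain $\mathbb E\,d_H^2(P_w,P_{\bar w})\le128(c_0^2+c_0)\le1/16$. This proves (a).

For (b), the density of a transcript is a product of a server factor and one factor per party, each depending only on that party's data. Averaging over the independent Poisson counts preserves this form. If the owners are distinct, then $dP_w\,dP_{\bar w}=dP_{0\cdots0}\,dP_{1\cdots1}$ pointwise. So $d_H(P_w,P_{\bar w})$ is the same for all $w$, and is at most $1/4$. □

### B.4 Proof of Theorem 3

For the upper bound, let each party minimize its training loss over $\mathcal M$. Suppose party $k$ has $K^{(k)}$ ratings in expectation. By (8) with $\kappa=1$ and Cauchy–Schwarz, the total excess error is

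$$O\Big(\frac1K\sum_k\sqrt{(n+m_k)K^{(k)}}\Big)=O\Big(\sqrt{\frac{sn+m}K}\Big).$$

For the lower bound, Case 1 of Section B.2 applies if $K\le2mp^2$. Otherwise $K\le2snp^2$. Select $p$ columns from each party, give them the $p$ distinct colors, and sample their cells uniformly. Then $\Lambda\le2p$. Take $\theta=1/(50\sqrt p)$. By (11), flipping $\tau_{ib}$ changes one party's raw data by at most $0.04$ in TV.

The flip affects only user $i$. For datasets that differ in one row, group privacy makes the transcripts $(2,\delta')$-indistinguishable, with $\delta'=(1+e)/10$. Their TV distance is at most $1-2(1-\delta')/(1+e^2)<0.86$. The party's data and the transcript together therefore change by at most $0.9$ in TV. Apply (10). □

### B.5 Proof of Theorem 4

Draw $g\in\{0,1\}^m$ and $\tau\in\{0,1\}^n$ uniformly, and let $M_{ij}=\frac12+\frac18(\tau_i\oplus g_j)$. These models belong to the family of Section B.1, with two colors and $\theta=1/8$. Sample cells uniformly, so that $\nu=K/(8nm)$. If $K\le8c_0n\sqrt m/\epsilon$, then $\nu\epsilon\sqrt m\le c_0$.

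The vector $w=(\tau_i\oplus g_j)_j$ is uniform, and flipping $\tau_i$ complements it. Apply Lemma 4(a) to the message of device $i$ together with the public coins. Their law changes by at most $1/4$ in TV, on average over $g$.

Given the model and the public coins, the other messages are independent of this message, and their law does not depend on $\tau_i$. The same bound therefore holds for the whole transcript. The argument for (10) gives excess error at least $3/1024>1/400$. □
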